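\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries Sharpening Limits of Koopman-Closed\\ Soft State Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft state abstraction can be sharpened by raising its class affinities to a larger power and renormalizing. We determine the exponents at which one set of affinities can give exactly Koopman-closed coordinates. The dynamics may be any deterministic map, provided that the coordinates take infinitely many values along some trajectory. With $C\geq3$ classes, closure holds for at most $\lfloor(C-1)/2\rfloor$ exponents, and this bound is attained. A nonempty set of exponents occurs exactly when it is finite and has rational ratios. If the coordinates converge along that trajectory, the sets that occur are exactly the finite ones whose ratios are quotients of odd integers. Cubing the weights can then preserve closure, but squaring them cannot. When an additive offset in the affinities is also varied, all but $O(C^2)$ closed parameter pairs have an integer exponent of at most $(C-1)/2$, and all but $O(C^2)$ of those with a transient have exponent one. The restrictions persist for linear models with memory or auxiliary observables, with the model dimension in place of $C$.
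\end{abstract}

\section{Introduction}
Soft abstractions summarize a state by a probability vector over finitely many classes. \citet{kumar2026} obtain this vector by adding an offset $\tau$ to reconstruction affinities, raising the result to an exponent $\omega$, and normalizing. They study two desirable properties. One is agreement with reference labels, which under a score margin improves as $\omega$ grows. The other is exact closure, in which a single matrix advances the coordinates and their span is Koopman invariant. Their closure theory holds $\omega$ fixed, while their experiments search over it.

Suppose that a representation is exactly closed but too diffuse. Increasing $\omega$ loses no information, because the new weights determine the old ones. The new weights therefore still evolve autonomously. Only the linearity of that evolution is at stake.

Our question is \emph{for which parameters one set of affinities can be exactly closed}. The answer is arithmetic. Closing exponents are integer multiples of one value, their number has a sharp bound, and their parity is restricted whenever the coordinates record a transient.

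\subsection{From two examples to a parity restriction}
On an irrational rotation of the circle, take the affinities $2+\cos(\theta-2\pi c/C)$, $c=1,\ldots,C$. If $2k+1\leq C$, their $k$th powers have constant sum and span the trigonometric polynomials of degree at most $k$. Closure thus holds at $\omega=1,2,\ldots,\lfloor(C-1)/2\rfloor$ (Proposition~\ref{prop:cosine}).

Now let $F(x)=x/2$ on $[0,1/4]$. For $y=x+j/24$ and $j=1,\ldots,6$, take the four affinities
\[
1+y-y^2,\qquad 1-y-y^2,\qquad y^2,\qquad y^2.
\]
Each group sums to $2$. By a classical identity, so do its cubes. The $24$ affinities span the polynomials of degree at most two. The span of their cubes contains $1$ and six distinct shifted sixth powers, so it consists of all polynomials of degree at most six. Closure therefore holds at $\omega=1$ and $\omega=3$. We show that it must fail at $\omega=2$, and that no other affinities or larger linear model can close a convergent infinite coordinate orbit at both $\omega$ and $2\omega$.

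\subsection{Representation and closure task}
Let $F:\mathcal X\to\mathcal X$ be any map on any set. Fix class scores $\mathcal T_c:\mathcal X\to[0,1]$ and put $b_c=1-\mathcal T_c$. The family of \citet{kumar2026} is
\[
\Phi_{\omega,\tau}(x)=S_\omega\bigl(b(x)+\tau\mathbf 1\bigr),\qquad
S_\omega(a)_c=\frac{a_c^\omega}{\sum_{j=1}^Ca_j^\omega},\qquad \omega,\tau>0.
\]
Their scores come from Kernel Affine Hull Machines (KAHMs); ours are arbitrary. Up to a common constant factor, any affinities bounded above and away from zero have the form $b+\tau\mathbf 1$. The family therefore includes every softmax of bounded logits, with $\omega$ as inverse temperature.

A map $\Phi$ is \emph{exactly closed} if $\Phi\circ F=B^\top\Phi$ for a real matrix $B$. More generally, it is \emph{$r$-closed} if
\[
\Phi=G\Psi,\qquad \Psi\circ F=A\Psi
\]
for some $\Psi:\mathcal X\to\R^r$ and real matrices $A,G$. This allows delay coordinates and auxiliary observables. Exact closure implies $C$-closure. The matrices and $\Psi$ may depend on $(\omega,\tau)$.

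A \emph{coordinate orbit} is a sequence $(\Phi(F^h(x)))_{h\geq0}$. It is \emph{infinite} if it takes infinitely many values. It is \emph{transient} if it is not eventually quasiperiodic, that is, not eventually equal to a finite sum $\sum_jv_j\xi_j^h$ with $|\xi_j|=1$. Such a sum converges only if it is constant, so every convergent infinite orbit is transient. We study
\[
\Omega_r(\tau):=\{\omega>0:\ \Phi_{\omega,\tau}\text{ is $r$-closed and has an infinite coordinate orbit}\}.
\]
The set $\Omega(\tau)\subseteq\Omega_C(\tau)$ is defined in the same way with exact closure. Since $S_{\gamma\omega}=S_\gamma\circ S_\omega$, whether an orbit is infinite or convergent does not depend on $\omega$.

Some nondegeneracy condition is needed, because identity dynamics are closed at every exponent. Ours excludes only eventually periodic abstractions. Indeed, if an exactly closed map has only finite orbits, following finitely many states whose coordinates form a basis of the feature span shows that $\Phi\circ F^{h+m}=\Phi\circ F^h$ for some $h\geq0$ and $m\geq1$.

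\subsection{Contributions and scope}
Write $n_r:=\max\{1,\lfloor(r-1)/2\rfloor\}$.

\textbf{Closing exponents at a fixed offset.}
Theorem~\ref{thm:fixed} shows that $\Omega_r(\tau)$ has at most $n_r$ elements, with rational ratios. If a ratio is not a quotient of odd integers, the closed coordinates have no transient orbit.

\textbf{Integer exponents at almost every offset.}
Theorem~\ref{thm:offset} shows that a noninteger exponent can close at no more than six offsets, whatever the system and dimension. Outside $O(r^2)$ parameter pairs, closure requires $\omega\in\{1,\ldots,n_r\}$, and closure with a transient requires $\omega=1$.

\textbf{Matching constructions.}
Proposition~\ref{prop:cosine} attains the exponents $1,\ldots,n_C$ at every offset. Corollary~\ref{cor:sets} characterizes the sets that can equal $\Omega(\tau)$, both in general and for convergent orbits. The restrictions apply to KAHM scores, whereas the constructions use freely chosen analytic scores.

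\subsection{Related work and positioning}
\paragraph{Soft abstractions and Koopman closure.}
\citet{kumar2026} derive the spectral consequences of exact closure for one fixed coordinate map. Softmax memberships also appear in learned kinetic models \citep{mardt2018}. Known obstructions to finite linear models use continuity and the presence of several limit sets \citep{liu2025}; \citet{boger2026} give a discrete-time version. Our obstruction needs neither continuity nor injectivity, and it applies to linear contractions. To our knowledge, the set of closing exponents has not been studied before.

\paragraph{Powers of polynomials.}
The closest algebraic work is that of \citet{reznick2001}. For $m$ pairwise nonproportional polynomials, he shows that the $k$th powers are linearly dependent for at most $\binom{m-1}{2}$ positive integers $k$. He also surveys classical identities among cubes of quadratics, of the kind used above. His theorem assumes polynomials and integer exponents, and it gives a quadratic bound on the number of constant power sums. Here analyticity and rationality must first be derived from closure. Invariance and positivity then give a sharp linear bound and the parity restriction. Bounding root multiplicities by the number of terms is Haj\'os's lemma, a standard tool for sparse powers \citep{schinzel2009}.

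\paragraph{Tame relations along linear orbits.}
Our passage from discrete to continuous time separates rotation from scaling and then applies o-minimality. This idea comes from the verification of linear dynamical systems \citep{almagor2022,karimov2024}. We prove the form that we need.

\subsection{Notation and basic conventions}
We write $\mathbb T$ for the complex unit circle and $\ord_wf$ for the order of a meromorphic function at $w$. We use Hadamard's theorem in the following form: two nonzero entire functions of order at most one with the same zeros and multiplicities differ by a factor $e^{\alpha+\beta t}$. We also use the Phragm\'en--Lindel\"of principle: a function of exponential type that is holomorphic on a closed quadrant and bounded on its edges is bounded on the quadrant \citep{titchmarsh1939}.

\subsection{Organization}
Section~\ref{sec:profiles} replaces coordinate orbits by entire functions. Sections~\ref{sec:fixed} and~\ref{sec:offset} treat fixed and varying offsets. Section~\ref{sec:attain} gives the constructions, and Section~\ref{sec:discussion} discusses consequences and limitations. The appendix proves a result on prescribed power sums.

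\section{From Coordinate Orbits to Entire Functions}\label{sec:profiles}
Closure constrains the coordinates only at integer times. We first interpolate several closed maps at once while preserving the nonlinear relations among them.

\subsection{Periodic and transient profiles}
\begin{definition}[Profile]
A \emph{profile} for pairs $(\omega_i,\tau_i)$, $i=1,\ldots,M$, is a list of entire functions $p^i:\CC\to\CC^C$, real on $\R$ and not all constant, with two properties. First, for each sufficiently large real $t$ there is $b(t)\in[0,1]^C$ such that
\begin{equation}\label{eq:profile}
p^i(t)=S_{\omega_i}\bigl(b(t)+\tau_i\mathbf 1\bigr),\qquad i=1,\ldots,M.
\end{equation}
Second, the components of $p^i$ solve a common constant-coefficient linear differential equation $L_if=0$ of order $r$. The profile is \emph{transient} if all characteristic roots are real. It is \emph{periodic} if the roots of each $L_i$ are distinct elements of $\mathrm i\mathbb Z$.
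\end{definition}

\begin{proposition}[Existence of a profile]\label{prop:profile}
Let $\omega_i\in\Omega_r(\tau_i)$ for $i=1,\ldots,M$. If one of the maps $\Phi_{\omega_i,\tau_i}$ has a transient orbit, there is a transient profile. Otherwise there is a periodic profile.
\end{proposition}
\begin{proof}
Choose a state $x$ whose orbit under one of the maps is transient, if possible, and infinite otherwise. Let $\mathcal V$ be the compact set of all lists $(S_{\omega_i}(b+\tau_i\mathbf 1))_i$ with $b\in[0,1]^C$.

\emph{Step 1: separate rotation from scaling.} For $h\geq r$, the Jordan form gives
\[
\Phi_{\omega_i,\tau_i}(F^h(x))=\sum_\mu v_{i,\mu}(h)\mu^h.
\]
The sum runs over the distinct nonzero eigenvalues of the $i$th model, and $v_{i,\mu}$ is a vector polynomial of degree less than the multiplicity of $\mu$.

The phases $\mu/|\mu|$ of all models generate a finitely generated subgroup of $\mathbb T$. If $m$ is the order of its torsion part, its $m$th powers form a free abelian group. Choose a basis $\zeta=(\zeta_1,\ldots,\zeta_d)$, allowing $d=0$. By Kronecker's theorem, every tail of the sequence $(\zeta^t)_{t=1,2,\ldots}$ is dense in $\mathbb T^d$. Write $\mu^m=\zeta^{s(\mu)}e^{\lambda(\mu)}$ with a multi-index $s(\mu)\in\mathbb Z^d$ and $\lambda(\mu)\in\R$. For $r\leq j<r+m$, define
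\[
P^i_j(z,t):=\sum_\mu v_{i,\mu}(j+mt)\,\mu^jz^{s(\mu)}e^{\lambda(\mu)t},\qquad P_j:=(P^i_j)_i.
\]
Conjugate eigenvalues give conjugate terms, so $P_j$ is real on $\mathbb T^d\times\R$. For integers $t\geq0$, the value $P_j(\zeta^t,t)$ lists the coordinates at time $j+mt$ and hence lies in $\mathcal V$.

\emph{Step 2: the periodic case.} Suppose that no orbit is transient. The sequences $h^l\mu^h$ are linearly independent on every tail, so only constant coefficients and eigenvalues of modulus one occur. Thus $P_j$ does not depend on $t$, and density gives $P_j(\mathbb T^d)\subseteq\mathcal V$. One orbit is infinite, so some $P_j$ is nonconstant along a circle on which only one coordinate of $z$ varies. Setting that coordinate equal to $e^{\mathrm it}$ gives a periodic profile, after adding unused roots to reach order $r$.

\emph{Step 3: the transient case.} Some $P_j$ now depends on $t$, since otherwise all the orbits of $x$ would be eventually quasiperiodic. The set
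\[
E:=\{(z,u)\in\mathbb T^d\times(0,\infty):P_j(z,1/u)\in\mathcal V\}
\]
is definable in the real exponential field, which is o-minimal \citep{wilkie1996}. In such a structure, every nonempty definable set $D$ satisfies $\dim(\overline D\setminus D)<\dim D$ \citep[Chapter~4, Theorem~1.8]{dries1998}.

Let $Y$ be the boundary of $E$ relative to $\mathbb T^d\times(0,\infty)$. Applying the inequality to $E$ and its complement gives $\dim Y\leq d$. Applying it to $Y$ shows that some point $(z_0,0)$ lies outside $\overline Y$. Hence $Y$ misses a set $U\times(0,\epsilon)$ with $U$ nonempty, connected and open. By density, this set contains a point $(\zeta^t,1/t)\in E$. It is connected, so it is contained in $E$.

The analytic function $\partial_tP_j$ is not identically zero, so $P_j(z,\cdot)$ is nonconstant for some $z\in U$. This is a transient profile, with roots $\lambda(\mu)$ and, if needed, additional zero roots.
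\end{proof}

\subsection{Complex zeros of a profile}
By \eqref{eq:profile}, every component of a profile lies between two positive constants for large real $t$. The components of each $p^i$ sum to one throughout $\CC$. In a transient profile, a component that is bounded on $\R$ is constant, as one sees from its dominant terms at $\pm\infty$.

\begin{proposition}[Existence and multiplicity of zeros]\label{prop:zeros}
Every nonconstant component $f$ of a profile has a complex zero. Each zero has order at most $r-1$, and at most $(r-1)/2$ if the profile is periodic.
\end{proposition}
\begin{proof}
A zero-free component equals $e^{\alpha+\beta t}$. Lying between positive constants on a half-line forces $\beta=0$. A zero of order $r$ is excluded by uniqueness for the differential equation.

A periodic component is positive on $\R$, so a zero $w$ of order $k$ is nonreal, and $\overline w$ is another zero of order $k$. The function $y\mapsto f(\operatorname{Re}w+\mathrm iy)$ is a nonzero complex combination of $r$ real exponentials. Its real or imaginary part is a nonzero real combination with at least $2k$ real zeros, counted with multiplicity. Rolle's theorem allows at most $r-1$.
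\end{proof}

\section{Closing Exponents at a Fixed Offset}\label{sec:fixed}
Changing the exponent introduces a normalizing denominator, which could in principle absorb the effect of taking powers. We show that this denominator is constant along a profile. The zeros then determine which powers are possible.

\subsection{A common entire root}
\begin{proposition}[Constant normalization]\label{prop:root}
Consider a profile with equal offsets. There are $\omega_0>0$, positive integers $k_i$ with greatest common divisor one, constants $Z_i>0$, and entire functions $g_c$, real on $\R$, such that
\begin{equation}\label{eq:root}
\omega_i=\omega_0k_i,\qquad p^i_c=g_c^{k_i}/Z_i.
\end{equation}
At least one $g_c$ has a zero.
\end{proposition}
\begin{proof}
Put $p=p^1$, $q=p^i$, and $\gamma=\omega_i/\omega_1$. For large real $t$, we have $q_c=p_c^\gamma/Z$ with $Z=\sum_jp_j^\gamma$. In particular, $p$ is nonconstant, since otherwise every $p^i$ would be constant.

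The meromorphic function $\gamma p_c'/p_c-q_c'/q_c$ equals $Z'/Z$ on a half-line, so it does not depend on $c$. Its residue at $w$ is $\gamma\ord_wp_c-\ord_wq_c$. Because both vectors sum to one, we may choose $c$ with $p_c(w)\neq0$, or choose $c$ with $q_c(w)\neq0$. The residue is therefore both nonpositive and nonnegative, and
\[
\ord_wq_c=\gamma\ord_wp_c\qquad\text{for all }c,w.
\]
Some $p_c$ has a zero, so $\gamma=k/l$ with positive integers $k,l$. Hadamard's theorem gives $p_c^k/q_c^l=e^{\alpha+\beta t}$. This quotient equals $Z^l$ and lies between positive constants for large real $t$. Hence $Z$ is constant.

Write $\omega_i=\omega_0k_i$ with $\gcd_ik_i=1$, and choose integers $m_i$ with $\sum_im_ik_i=1$. Set $g_c:=\prod_i(p^i_c)^{m_i}$. For large real $t$, this equals $(p^1_c)^{1/k_1}$ times a positive constant independent of $c$. Thus \eqref{eq:root} holds there, and everywhere by continuation. It shows that $g_c$ has no poles and vanishes wherever $p^1_c$ does.
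\end{proof}

\subsection{Counting and parity}
\begin{theorem}[Closing exponents at one offset]\label{thm:fixed}
For every system, every choice of scores, and every $\tau>0$,
\[
\boxed{\quad|\Omega_r(\tau)|\leq n_r.\quad}
\]
If $\Omega_r(\tau)$ has at least two elements, it equals $\omega_0\mathcal N$ for a set $\mathcal N$ of positive integers with greatest common divisor one. Moreover:
\begin{enumerate}
\item[(i)] if none of these closed maps has a transient orbit, then $2\max\mathcal N+1\leq r$;
\item[(ii)] if one has a transient orbit, then every element of $\mathcal N$ is odd and $\max\mathcal N\leq r-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove (i) and (ii) for every finite subset of $\Omega_r(\tau)$ with at least two elements. Either conclusion bounds its size by $\lfloor(r-1)/2\rfloor$, after which the whole set may be used. Take a profile from Proposition~\ref{prop:profile} and write it as in \eqref{eq:root}. Let $k\geq2$ be the largest $k_i$ and $q$ the corresponding $p^i$. Some component of $q$ has a zero, and all such zeros have order divisible by $k$. Proposition~\ref{prop:zeros} gives (i). It remains to treat a transient profile.

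\emph{Step 1: exclude even powers.} If $k_i$ were even, the components of $p^i$ would be nonnegative on all of $\R$. They sum to one, so they would be bounded and therefore constant. This contradicts the existence of a zero.

\emph{Step 2: describe the case $k=r-1$.} Proposition~\ref{prop:zeros} gives $k\leq r-1$. Suppose equality holds, and let $L$ be the operator annihilating $q$. Up to scale, $L$ has a unique solution $E$ with a zero of order $r-1$ at the origin. Each nonconstant $q_c$ is a multiple of a complex translate of $E$, so every zero of $E$ has order $r-1$.

If $E(w)=0$, then $E(\cdot+w)$ is a multiple of $E$. The derivatives $E,\ldots,E^{(r-1)}$ form a basis of the solution space, so translation by $w$ acts on that space as a scalar. The space contains $\sum_cq_c=1$, so the scalar is one. Conversely, every period of $E$ is a zero. The zeros of $E$ therefore form the group of common periods of all solutions.

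If this group is nontrivial, the roots of $L$ are simple. One of them is real and nonzero, so the group is $(2\pi\mathrm i/\lambda)\mathbb Z$ for some $\lambda>0$. Hadamard's theorem now gives, up to scale,
\[
E(t)=e^{\beta t}t^k\qquad\text{or}\qquad E(t)=e^{\beta t}(1-e^{-\lambda t})^k.
\]
Here $\beta$ is a root of $L$ and hence real. A translate of $E$ has modulus between positive constants for large real $t$. This leaves only the second form, with $\beta=0$.

\emph{Step 3: use positivity.} Every component now has the form $q_c=\alpha_c(1+\xi_ce^{-\lambda t})^k$, with $\alpha_c>0$ and $\xi_c\in\R$, and some $\xi_c$ is nonzero. The coefficient of $e^{-2\lambda t}$ in $\sum_cq_c$ is $\binom k2\sum_c\alpha_c\xi_c^2>0$. This contradicts $\sum_cq_c=1$, so $k\leq r-2$.
\end{proof}

The parity restriction has a geometric explanation. Equation~\eqref{eq:root} confines the curve $g(t)$ to the surface $\sum_cg_c^{k_i}=Z_i$. A linear transient is unbounded in backward time, whereas this surface is compact for even $k_i$.

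\section{Varying the Offset}\label{sec:offset}
At one offset, the base exponent $\omega_0$ is arbitrary, because a power can be absorbed into the affinities. This freedom disappears when several offsets are compared.

\subsection{Meromorphic continuation of the scores}
Consider a profile with $M\geq4$ distinct offsets. Let $\mathcal K$ be the field generated over $\R$ by its components and their derivatives. Its elements are meromorphic on $\CC$, and it is closed under differentiation.

Relabel so that $p^1_1/p^1_2$ is nonconstant. Choose an open interval $I$ on which \eqref{eq:profile} holds and this ratio differs from one. On $I$ we have $b_1\neq b_2$ and
\begin{equation}\label{eq:ratio}
R_i:=\frac{b_1+\tau_i}{b_2+\tau_i}=\Bigl(\frac{p^i_1}{p^i_2}\Bigr)^{1/\omega_i},\qquad
\frac1{R_i-1}=\frac{b_2+\tau_i}{b_1-b_2}.
\end{equation}
Any two of the $R_i$ determine $b_1-b_2$ and then $b_2$. Thus $b_1,b_2$ are analytic on $I$ and not both constant. By \eqref{eq:profile}, every $b_c$ is analytic on $I$.

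\begin{proposition}[Four offsets make the scores meromorphic]\label{prop:continue}
Each $b_c$ agrees on $I$ with an element of $\mathcal K$.
\end{proposition}
\begin{proof}
Put $u=b_c$, and choose $v=b_{c'}$ with $c'\in\{1,2\}$ and $v\not\equiv u$. Over the field of quotients of analytic functions on $I$, consider the rational function
\[
\rho(s):=\frac{u'}{s+u}-\frac{v'}{s+v}=\frac{A_0(s)}{D_0(s)},\qquad D_0(s)=(s+u)(s+v).
\]
The logarithmic derivative of $p^i_c/p^i_{c'}$ is $\omega_i\rho(\tau_i)$, so $\rho(\tau_i)\in\mathcal K$. Four of the equations $A(\tau_i)=\rho(\tau_i)D(\tau_i)$ have a nonzero solution over $\mathcal K$ with $\deg A\leq1$ and $\deg D\leq2$, since there are five unknown coefficients. The polynomial $AD_0-A_0D$ has degree at most three and four roots, so it vanishes. Hence $\rho\in\mathcal K(s)$. Lowest terms are preserved under field extension, so the reduced monic denominator of $\rho$ and the corresponding numerator have coefficients in $\mathcal K$.

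If $u$ is constant, there is nothing to prove. If only $v$ is constant, that denominator is $s+u$. If neither is constant, it is $D_0$, and the coefficient of $s$ in the numerator is $u'-v'$. Then $u+v$, $(u-v)^2$, and $(u-v)'$ lie in $\mathcal K$. Either $u-v$ is constant or it equals $((u-v)^2)'/(2(u-v)')$. In each case $u\in\mathcal K$.
\end{proof}
From now on, $b_c$ and $R_i$ denote these meromorphic continuations.

\subsection{Integer exponents and transient coordinates}
We recall the two main theorems of Nevanlinna theory \citep[Chapters~1--2]{hayman1964}. The characteristic $T_f$ of a nonconstant meromorphic function tends to infinity with the radius, and $T_{f-g}\leq T_f+T_g+O(1)$. The integrated counting function of any value, including $\infty$, is at most $T_f+O(1)$ when multiplicities are counted. For distinct values $a_1,\ldots,a_M$,
\[
(M-2)T_f\leq\sum_{i=1}^M\overline N_f(a_i)+o(T_f)
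\]
outside a set of radii of finite length, where $\overline N_f$ ignores multiplicities.

\begin{proposition}[Seven offsets force an integer exponent]\label{prop:seven}
In a profile with $M\geq7$ distinct offsets, some $\omega_i$ is an integer no larger than $r-1$. If the profile is periodic, the same holds with $(r-1)/2$ in place of $r-1$.
\end{proposition}
\begin{proof}
Taking residues of logarithmic derivatives in \eqref{eq:ratio} gives
\[
\omega_i\ord_wR_i=\ord_wp^i_1-\ord_wp^i_2.
\]
By Proposition~\ref{prop:zeros}, it suffices to find a simple zero or pole of some $R_i$. Suppose there is none, and write $T_c=T_{b_c}$.

Assume first that $b_1$ is nonconstant. Let $N_*$ be the integrated counting function of the simple zeros of all the functions $b_1+\tau_i$. Then $\sum_i\overline N_{b_1}(-\tau_i)\leq(MT_1+N_*)/2+O(1)$, so
\[
(M-4)T_1\leq N_*+o(T_1).
\]
At a simple zero of $b_1+\tau_i$, the function $b_2+\tau_i$ must have a zero or a pole. Points of the first kind are zeros of $b_1-b_2$ and contribute at most $T_1+T_2+O(1)$. At a point of the second kind, $R_j$ with $j\neq i$ has a zero of the same order as the pole. The pole is therefore multiple, and these points contribute at most $T_2/2+O(1)$. Hence
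\[
(M-4)T_1\leq T_1+\tfrac32T_2+o(T_1+T_2).
\]
This also holds if $b_1$ is constant, since $T_1$ is then bounded. Adding the inequality with the classes exchanged gives $M-4\leq5/2$, a contradiction.
\end{proof}

\begin{proposition}[Higher powers exclude transients]\label{prop:transient}
For an integer $k\geq2$, there is no transient profile with all exponents equal to $k$ and $M\geq k+2$ distinct offsets.
\end{proposition}
\begin{proof}
Put $Q(s)=\sum_c(b_c+s)^k$ and $Q_i=Q(\tau_i)$, so that $p^i_c=(b_c+\tau_i)^k/Q_i$.

\emph{Step 1: bound two denominators from below.} The characteristic roots are real, so a nonzero element of $\mathcal K$ has finitely many real zeros and poles. We may thus reorder the offsets so that $|Q_1|\geq|Q_2|\geq\cdots$ for all sufficiently negative $t$. Let $m$ be the largest even integer not exceeding $k$. Two coefficients of $Q$ are $C$ and $\binom km\sum_cb_c^m$. Lagrange interpolation at $\tau_2,\ldots,\tau_{k+2}$ bounds both by a constant times $|Q_2|$. For some $\eta>0$, therefore,
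\begin{equation}\label{eq:denominators}
|Q_1|\geq|Q_2|\geq\eta(1+\|b\|)^m\qquad\text{near }-\infty.
\end{equation}

\emph{Step 2: construct a constant function.} Let $H:=(b_1-b_2)^k/(Q_1Q_2)$. The identity
\[
(\tau_2-\tau_1)(b_1-b_2)=(b_1+\tau_1)(b_2+\tau_2)-(b_2+\tau_1)(b_1+\tau_2)
\]
bounds $|H|$ on $\CC$ by a constant times $\|p^1\|\,\|p^2\|$. Thus $H$ is entire and of exponential type. It grows at most polynomially on the imaginary axis and is bounded near $+\infty$. By \eqref{eq:denominators},
\begin{equation}\label{eq:H}
|H|=O\bigl((1+\|b\|)^{k-2m}\bigr)\quad\text{near }-\infty,\qquad k-2m<0,
\end{equation}
so $H$ is bounded on $\R$. For a large integer $l$, apply the Phragm\'en--Lindel\"of principle to $H/(t+\mathrm i)^l$ in the upper quadrants and to $H/(t-\mathrm i)^l$ in the lower ones. It follows that $H$ is a polynomial, and hence a nonzero constant.

\emph{Step 3: conclude.} Equation~\eqref{eq:H} now bounds $b$ near $-\infty$. By \eqref{eq:denominators}, $p^1$ and $p^2$ are bounded on $\R$, so they are constant. Equation~\eqref{eq:ratio} then makes $b_1$ and $b_2$ constant, a contradiction.
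\end{proof}

\begin{theorem}[Closure in the two-parameter family]\label{thm:offset}
Fix the system, the scores, and $r$.
\begin{enumerate}
\item[(i)] For all but at most six offsets, $\Omega_r(\tau)\subseteq\{1,\ldots,r-1\}$.
\item[(ii)] An integer $k\geq2$ belongs to $\Omega_r(\tau)$, with a transient orbit of $\Phi_{k,\tau}$, for at most $k+1$ offsets.
\item[(iii)] An integer $k>n_r$ belongs to $\Omega_r(\tau)$ for at most $\max\{6,k+1\}$ offsets.
\end{enumerate}
Consequently, all but $O(r^2)$ pairs with $\omega\in\Omega_r(\tau)$ have $\omega\in\{1,\ldots,n_r\}$, and all but $O(r^2)$ of those with a transient orbit have $\omega=1$. The implied constants are absolute.
\end{theorem}
\begin{proof}
A profile for seven offsets violating (i), each with an offending exponent, contradicts Proposition~\ref{prop:seven}. For (ii), $k+2$ such offsets give a transient profile, contrary to Proposition~\ref{prop:transient}. For (iii), a profile for $\max\{7,k+2\}$ offsets can be neither transient nor periodic, by the same two propositions. Finally, Theorem~\ref{thm:fixed} allows at most $6n_r$ pairs at the exceptional offsets in (i). Summing (ii) or (iii) over $k<r$ gives the last assertions.
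\end{proof}

\section{Attainable Sets of Exponents}\label{sec:attain}
We now show that the bound $n_C$ is attained, and that rationality and parity are the only restrictions on a finite set when the class count is free.

\subsection{An extremal example}
\begin{proposition}[Cosine scores attain the bound]\label{prop:cosine}
Let $C\geq3$, let $F$ be an irrational rotation of the circle, and let $b_c(\theta)=\frac12(1+\cos(\theta-\theta_c))$ with $\theta_c=2\pi c/C$. Then $\Omega(\tau)=\{1,\ldots,n_C\}$ for every $\tau>0$.
\end{proposition}
\begin{proof}
Expand $(b_c+\tau)^k=\sum_{|s|\leq k}w_se^{\mathrm is(\theta-\theta_c)}$, where every $w_s$ is positive. If $2k<C$, then
\[
\sum_ce^{\mathrm is\theta_c}(b_c+\tau)^k=Cw_se^{\mathrm is\theta},\qquad|s|\leq k.
\]
The case $s=0$ shows that the normalization is constant. The coordinates therefore span the trigonometric polynomials of degree at most $k$. This space is rotation invariant and separates points, so $k\in\Omega(\tau)$. Theorem~\ref{thm:fixed} leaves room for no other exponent.
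\end{proof}
For $C=2$, the map $F(x)=x/2$ on $[0,1]$ with $b(x)=(x,1-x)$ is closed at $\omega=1$ for every offset and has transient orbits. Appending constant scores gives the same for larger $C$. Neither final conclusion of Theorem~\ref{thm:offset} can therefore omit an exponent.

\subsection{Prescribing the closing set}
We treat two systems together. For an irrational rotation, let $V_k$ be the real trigonometric polynomials of degree at most $k$, and let $V_+$ be the strictly positive elements of $V_1$. For the contraction $F(x)=x/2$, let $V_k$ be the real polynomials of degree at most $2k$, and let $V_+=\{g\in V_1:g(0)>0\}$. In both cases $V_k$ is invariant under composition with $F$. By polarization, it is spanned by the $k$th powers of elements of the open set $V_+$.

\begin{proposition}[Prescribed power sums]\label{prop:sums}
Let $K$ be a nonempty finite set of positive integers, all odd in the contraction case. For any $f_k\in V_k$, there is a finite list $g_1,g_2,\ldots\in V_+$ such that $\sum_cg_c^k-f_k$ is constant for every $k\in K$.
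\end{proposition}
\begin{proof}
See Appendix~\ref{app:sums}.
\end{proof}

\begin{theorem}[Realization of closing sets]\label{thm:attain}
Let $\mathcal N$ be a nonempty finite set of positive integers and let $\omega_0>0$. On any irrational rotation, there are finitely many analytic scores and an offset with $\Omega(\tau)=\omega_0\mathcal N$. If all elements of $\mathcal N$ are odd, the same holds for $F(x)=x/2$ on some interval $[0,\epsilon]$.
\end{theorem}
\begin{proof}
\emph{Step 1: make the required power sums constant.} Let $g_*=2+\cos\theta$ for the rotation and $g_*=1+x$ for the contraction. Start with a finite list in $V_+$ that contains $1$ and $g_*$ and whose $k$th powers span $V_k$ for each $k\in\mathcal N$. Proposition~\ref{prop:sums} extends it to a list $\mathcal A$ whose power sums are constant for $k\in\mathcal N$.

\emph{Step 2: remove the others.} Let $K\supseteq\mathcal N$ contain all positive integers at which $\mathcal A$ has constant power sum. Two equally long lists of positive numbers with infinitely many equal power sums agree up to order, as one sees by comparing their largest entries successively. Since $g_*$ takes infinitely many values on every interval, $K$ is finite. In the contraction case its elements are odd, because leading terms of even powers cannot cancel.

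Proposition~\ref{prop:sums} gives a list $\mathcal A'$ whose power sums are constant on $\mathcal N$ and nonconstant on $K\setminus\mathcal N$. For each positive integer $k\notin\mathcal N$, the concatenation $(\mathcal A,s\mathcal A')$ has constant $k$th power sum for at most one $s>0$. Avoid these countably many values, and call the resulting list $g$. For the contraction, choose $\epsilon$ so that $g$ is positive on $[0,\epsilon]$. Take affinities equal to a common constant multiple of $g_c^{1/\omega_0}$, so that $\Phi_{\omega_0\gamma,\tau}=S_\gamma(g)$.

\emph{Step 3: identify the closing set.} For $\gamma\in\mathcal N$, the coordinates span $V_\gamma$, so they are closed and have an infinite orbit. Conversely, suppose $S_\gamma(g)$ is closed. A nonzero polynomial in the composition operator annihilates each coordinate. This operator multiplies Fourier coefficients, or Taylor coefficients at zero, by pairwise distinct numbers. Each coordinate is therefore a trigonometric or ordinary polynomial, respectively.

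The function $g_*^\gamma$ is a ratio of two coordinates, and $g_*$ has a simple complex zero. The residue of its logarithmic derivative shows that $\gamma$ is an integer. Then $Z=\sum_cg_c^\gamma$ and the coordinate $1/Z$ are both real polynomials of the relevant kind. Hence $Z$ is constant and $\gamma\in\mathcal N$.
\end{proof}

\begin{corollary}[Characterization of closing sets]\label{cor:sets}
A nonempty set of positive numbers equals $\Omega(\tau)$ for some system, scores, and offset if and only if it is finite and has rational ratios. It occurs with a convergent infinite coordinate orbit if and only if it is finite and each ratio is a quotient of odd integers.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:fixed}. For sufficiency, clear denominators and apply Theorem~\ref{thm:attain}.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Consequences for selecting an exponent}
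The results restrict closure across an entire search grid before any matrix is fitted. For example, \citet{kumar2026} use the same $25$ Van der Pol affinities at $\omega=4$ and $\omega=128$. The ratio is $32$, so Theorem~\ref{thm:fixed} shows that both exponents can belong to $\Omega_r(\tau)$ only if $r\geq65$ and neither map has a transient orbit. This statement concerns exact normalization, without their numerical fallback.

There is also a consequence for the minimum population error $\inf_B\mathbb E\|\Phi\circ F-B^\top\Phi\|^2$. Assume that $F$ and the scores are measurable and that preimages of null sets under $F$ are null. This holds for invariant laws and for mixtures giving positive weight to every time. The infimum is attained, so zero error implies exact closure on a forward-invariant set of full measure. Finitely many such sets can be intersected. If coordinate orbits at the offset $\tau$ are infinite with positive probability, the minimum error is therefore positive for all but at most $n_C$ exponents, with or without a norm limit on $B$.

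\subsection{Limitations}
\textbf{Exactness.} The theorems show when the error must be positive, but they do not bound its size. A representation that is not closed may still forecast well.

\textbf{Determinism.} The results do not extend to conditional-mean closure in general. If the successor is independent of the current state, every simplex-valued map has a linear conditional mean.

\textbf{Constants.} The count $n_r$ and the bound in Theorem~\ref{thm:fixed}(i) are sharp. We do not claim optimality for the bound $r-2$ in part~(ii) or for the numbers of exceptional offsets in Theorem~\ref{thm:offset}.

\section{Conclusion}
Sharpening preserves the information in a soft abstraction, but outside the eventually periodic case it preserves linear evolution at only finitely many exponents. Their maximum number is $n_C$, and the possible sets are characterized by rationality and, for convergent orbits, by parity. Apart from finitely many parameter pairs, the only exponent at which a closed abstraction can record a transient is one.

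\appendix
\section{Proof of Proposition~\ref{prop:sums}}\label{app:sums}
Let $W=\bigoplus_{k\in K}V_k/\R$ and define $v:V_+\to W$ by $v(g)=(g^k)_{k\in K}$. We must show that the set $\Sigma$ of finite sums of values of $v$ is all of $W$.

\emph{Step 1: no half-space contains the image.} Suppose that a nonzero linear functional is nonnegative on $v(V_+)$. Replace $g$ by $sg$ and let $s\downarrow0$. The nonzero component of lowest degree is then a functional $\ell$ on some $V_k$ with
\[
\ell(1)=0,\qquad \ell(g^k)\geq0\quad(g\in V_+).
\]
For the rotation, the average of $\ell(g^k)$ over all translates of $g$ is zero. Hence $\ell(g^k)=0$ on $V_+$, and $\ell=0$, a contradiction.

For the contraction, $k$ is odd. If $g\in V_1$ and $g(0)=0$, both $g$ and $-g$ are limits of elements of $V_+$, so $\ell(g^k)=0$. These powers span $x^k,\ldots,x^{2k}$. The least $j$ with $\ell(x^j)\neq0$ therefore satisfies $1\leq j<k$. Write
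\[
(1+\beta x-x^2)^k=\sum_ic_i(\beta)x^i.
\]
Replacing $x$ by $\epsilon x$ and letting $\epsilon\downarrow0$ gives $\ell(x^j)c_j(\beta)\geq0$ for every real $\beta$.

However, $c_j$ takes both signs. We have $c_0=1$ and $c_1=k\beta$, and $g\,(g^k)'=kg'g^k$ gives
\[
(i+1)c_{i+1}=(k-i)\beta c_i-(2k-i+1)c_{i-1}.
\]
For $i\leq k$, the polynomial $c_i$ has positive leading coefficient $\binom ki$. Suppose that $i<k$ and that $c_{i-1}$ is positive at the largest real zero $\beta_i$ of $c_i$, as holds for $i=1$. Then $c_{i+1}(\beta_i)<0$. Thus $c_{i+1}$ takes both signs, and its largest real zero exceeds $\beta_i$, so $c_i$ is positive there. Induction gives the contradiction. In both cases, the convex cone generated by $v(V_+)$ is therefore $W$.

\emph{Step 2: finite sums contain a ball.} The ranges of the derivatives of $v$ span $W$. Otherwise a nonzero functional would be constant on $v(V_+)$, because $V_+$ is convex. Letting $g\to0$ would make that constant zero, contrary to Step~1. Hence the sum of finitely many copies of $v$ is a submersion at some point, and $\Sigma$ contains a ball with some center $y$ and radius $\eta>0$.

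\emph{Step 3: enlarge and recenter the ball.} For each positive integer $m$, the set $\Sigma$ contains the ball of radius $m\eta$ about $my$. By Step~1, write $-y=\sum_j\lambda_jv(g_j)$ with $\lambda_j\geq0$. Adding $\sum_j\lfloor m\lambda_j\rfloor v(g_j)=-my+O(1)$ shows that $\Sigma$ contains the ball of radius $m\eta-O(1)$ about zero. Letting $m\to\infty$ gives $\Sigma=W$.\qed

\end{document}
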